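\documentclass[10pt]{article}

\usepackage[letterpaper,margin=0.95in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\setlist{nosep,leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\dist}{\mathsf d}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}

\title{\textbf{Farthest-cell triplet entropy: a short proof of the\\
Euclidean and hyperbolic shell trichotomy}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Deng's shell trichotomy: in a thin isotropic shell of
growing dimension, Euclidean or hyperbolic, farthest-cell triplet entropy tends to
$\log 3$, to a master curve $H_\infty(\lambda;F)$, or to $0$, depending on the
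limit $\lambda$ of a radial-to-angular ratio. One argument covers both geometries
and all three regimes. The mean value theorem linearizes each distance comparison,
with an error bound independent of curvature. The $n$th moment of a cell mass is
the probability that $n$ queries all fall in that cell, and the ordinary central
limit theorem gives the limit of this probability. No higher-order expansion or
conditional limit theorem is needed. The proof also shows that relative thinness
can replace curvature-scale thinness in the hyperbolic statement.
\end{abstract}

\section{Introduction}

Three prototypes drawn from a population divide it into three cells, according to
which prototype is farthest away. The expected Shannon entropy of the three cell
masses is the farthest-cell triplet entropy $H_3$ of Deng \cite{deng2026}. The main
result of that paper determines the limit of $H_3$ when the population is a
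high-dimensional isotropic shell.

Suppose that the shell lies in a $d$-dimensional space of curvature
$-\kappa_d^2\le0$, and that its radius has mean $\rho_d$ and standard deviation
$\epsilon_d$. The deciding quantity is
\begin{equation}
  \lambda_d=\sqrt d\,\frac{\epsilon_d}{\rho_d}\,A(\kappa_d\rho_d),
  \qquad A(s)=s\coth s,\qquad A(0)=1.
  \label{eq:lambda-intro}
\end{equation}
The cells become balanced if $\lambda_d\to0$, follow a Gaussian ranking model if
$\lambda_d$ has a finite positive limit, and collapse to a single cell if
$\lambda_d\to\infty$ and the limiting radial law is continuous. This trichotomy is
Theorem~1 of \cite{deng2026} for $\kappa_d=0$ and Theorem~2 there for $\kappa_d>0$.

This note contributes:
\begin{enumerate}
  \item a deterministic comparison lemma for all curvatures $-\kappa^2\le0$, proved
  by one application of the mean value theorem (Lemma~\ref{lem:sign});
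  \item a proof of the trichotomy by moments, which treats the three regimes
  together (Theorem~\ref{thm:main});
  \item as a by-product, a weaker thinness hypothesis in hyperbolic space
  (Section~\ref{sec:special}).
\end{enumerate}

\smallskip
The statistic, the ranking model, the factor $A$ and the trichotomy itself are
Deng's. We use no result of \cite{deng2026}. Our inputs are the law of cosines,
elementary calculus, Weierstrass approximation, and the textbook limit theorems of
probability \cite{billingsley1995}.

\section{Related work}

\paragraph{The original proof.}
The only earlier proof we know is that of \cite{deng2026}. It writes each
normalized distance score as a linear term plus an additive remainder, in one lemma
per geometry. The hyperbolic lemma expands $\sinh$ and $\cosh$ to higher order and
handles the query radius by distinguishing three behaviors of $\kappa_d\rho_d$. The
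angular terms are shown to be asymptotically Gaussian conditionally on the
prototypes, through their random Gram matrix. The three regimes are then treated in
turn, the last by bounding the gap between the two largest radii. We keep the
starting point, the law of cosines, and the classical representation of a uniform
direction as a normalized Gaussian vector. The function $\kappa\coth(\kappa r)$ on
which our lemma rests also appears in \cite[Section~5]{deng2026}.

\paragraph{Moments of random cells.}
Expressing the moments of the measure of a random set through the probability that
it contains several points is a standard device, found in Robbins
\cite{robbins1944}. Devroye, Gy\"orfi, Lugosi and Walk \cite{devroye2017} use it to
find the limit law of the mass of a nearest-site Voronoi cell as the number of
sites grows. We borrow it for three sites and growing dimension.

\paragraph{Independent copies in place of conditioning.}
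Hoeffding \cite{hoeffding1952} obtained conditional limit laws from unconditional
limits for independent copies. D\"umbgen and Zerial \cite{duembgen2011} apply that
method to random projections of high-dimensional distributions. Our repeated
queries serve the same purpose.

\section{Triplet entropy and the master curve}

Let $P$ be a probability law on a space with metric $\dist$. Take prototypes
$V=(V_1,V_2,V_3)$ and a query $X$, all four independent with law $P$. The label $L$
of the query is the index $i$ maximizing $\dist(X,V_i)$, chosen uniformly at random
among the maximizers if there are several. The mass of cell $i$ is
$q_i(V)=\Pp(L=i\mid V)$. Write $\eta(x)=-x\log x$ on $[0,1]$, with $\eta(0)=0$.

\begin{definition}[Farthest-cell triplet entropy \cite{deng2026}]
Set $H_3(P,\dist)=\E\sum_{i=1}^3\eta\{q_i(V)\}$.
\end{definition}

The three masses have the same distribution, so
\begin{equation}
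  H_3(P,\dist)=3\,\E\,\eta\{q_1(V)\}.
  \label{eq:one-cell}
\end{equation}

Now let $F$ be a law on $\mathbb R$. Let $W=(W_1,W_2,W_3)$ have entries of law $F$
and let $Z_1,Z_2,Z_3$ be standard Gaussian, all six independent. For
$0\le\lambda<\infty$, let $q_i^\lambda(W)$ be the conditional probability, given
$W$, that $i$ maximizes $\lambda W_i-Z_i$; ties have probability zero. The master
curve is
\[
  H_\infty(\lambda;F)=\E\sum_{i=1}^3\eta\{q_i^\lambda(W)\}.
\]
Dividing the scores by $1+\lambda$ and putting $t=\lambda/(1+\lambda)$ gives
\begin{equation}
  q_1^\lambda(W)
  =\Pp\bigl\{t(W_1-W_j)-(1-t)(Z_1-Z_j)>0\text{ for }j=2,3\bigm|W\bigr\}.
  \label{eq:q-limit}
\end{equation}
We define $q_1^\infty(W)$ by the same formula with $t=1$. Then $q_1^0(W)=1/3$ and
$q_1^\infty(W)\in\{0,1\}$. Together with symmetry, this gives
\begin{equation}
  3\,\E\,\eta\{q_1^\lambda(W)\}=
  \begin{cases}
    \log 3,&\lambda=0,\\
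    H_\infty(\lambda;F),&0<\lambda<\infty,\\
    0,&\lambda=\infty.
  \end{cases}
  \label{eq:three-values}
\end{equation}

\section{Shell law in both geometries}

\subsection{Model and notation}

For $\kappa\ge0$ we work in $\mathbb R^d$ if $\kappa=0$, and in $d$-dimensional
hyperbolic space of curvature $-\kappa^2$ otherwise. Points are written in polar
coordinates $(r,u)\in(0,\infty)\times S^{d-1}$, and $\dist$ is the geodesic
distance. Put
\[
  K_\kappa(r)=\kappa\coth(\kappa r)\quad(\kappa>0),\qquad K_0(r)=1/r.
\]
The function $K_\kappa$ is positive and decreasing. On the other hand
$rK_\kappa(r)=A(\kappa r)$ is nondecreasing, because $A(s)=s/\tanh s$ and $\tanh$
is concave on $[0,\infty)$ with $\tanh0=0$. Hence, for all $r,\rho>0$,
\begin{equation}
  K_\kappa(r)/K_\kappa(\rho)\ \text{ lies between $1$ and $\rho/r$.}
  \label{eq:K-ratio}
\end{equation}

For each $d$, choose $\kappa_d\ge0$ and let $P_d$ be the law of the point
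$(R_d,U_d)$, where $U_d$ is uniform on $S^{d-1}$ and independent of $R_d>0$. Let
$\rho_d$ and $\epsilon_d$ be the mean and standard deviation of $R_d$, both finite
and positive, and set
\[
  \xi_d=\frac{R_d-\rho_d}{\epsilon_d},\qquad
  \tau_d=\frac{\epsilon_d}{\rho_d},\qquad
  \lambda_d=\sqrt d\,\epsilon_dK_{\kappa_d}(\rho_d).
\]
The last definition agrees with \eqref{eq:lambda-intro}. The arrow $\Rightarrow$
denotes convergence in distribution as $d\to\infty$.

\subsection{Pairwise reduction}

A label depends only on the signs of differences of distances, so it is enough to
describe those signs.

\begin{lemma}[Sign of a distance comparison]
\label{lem:sign}
Let $\kappa\ge0$, $\rho>0$ and $0\le\delta\le1/2$. Consider points $x=(r_0,u_0)$,
$v_1=(r_1,u_1)$ and $v_2=(r_2,u_2)$, and put $\theta_i=\langle u_0,u_i\rangle$.
Suppose that $|r_i/\rho-1|\le\delta$ for $i=0,1,2$ and $|\theta_i|\le\delta$ for
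$i=1,2$. Then $\dist(x,v_1)-\dist(x,v_2)$ has the same sign (positive, negative or
zero) as
\begin{equation}
  \gamma K_\kappa(\rho)(r_1-r_2)-(\theta_1-\theta_2)
  \label{eq:sign}
\end{equation}
for some $\gamma$ with $|\gamma-1|\le4\delta$.
\end{lemma}

\begin{proof}
By the law of cosines \cite{ratcliffe2019}, $\dist(x,v_i)^2$ (if $\kappa=0$) or
$\cosh\{\kappa\,\dist(x,v_i)\}$ (if $\kappa>0$) equals $f(r_i,\theta_i)$, where
\[
  f(r,\theta)=
  \begin{cases}
    r_0^2+r^2-2r_0r\theta,&\kappa=0,\\
    \cosh(\kappa r_0)\cosh(\kappa r)-\theta\sinh(\kappa r_0)\sinh(\kappa r),
    &\kappa>0.
  \end{cases}
\]
In both cases $p=-\partial_\theta f$ is positive for $r>0$, and
$\partial_rf=p\,\{K_\kappa(r_0)-\theta K_\kappa(r)\}$. The mean value theorem gives
a point $(r,\theta)$ on the segment from $(r_2,\theta_2)$ to $(r_1,\theta_1)$ with
\[
  f(r_1,\theta_1)-f(r_2,\theta_2)
  =p(r,\theta)\bigl[\{K_\kappa(r_0)-\theta K_\kappa(r)\}(r_1-r_2)
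  -(\theta_1-\theta_2)\bigr].
\]
The bracket is \eqref{eq:sign} with
\[
  \gamma=\frac{K_\kappa(r_0)}{K_\kappa(\rho)}
  -\theta\,\frac{K_\kappa(r)}{K_\kappa(\rho)}.
\]
Both $r_0$ and $r$ are within $\delta\rho$ of $\rho$, so by \eqref{eq:K-ratio} both
ratios are within $\delta/(1-\delta)\le2\delta\le1$ of $1$. Since
$|\theta|\le\delta$, we get $|\gamma-1|\le2\delta+2\delta$.
\end{proof}

\subsection{Entropy trichotomy}

\begin{theorem}[Shell trichotomy]
\label{thm:main}
Let $\kappa_d\ge0$ be any sequence. Suppose that $\tau_d\to0$,
$\xi_d\Rightarrow F$ and $\lambda_d\to\lambda\in[0,\infty]$. If $\lambda=\infty$,
suppose also that $F$ is continuous. Then
\[
  H_3(P_d,\dist)\longrightarrow
  \begin{cases}
    \log 3,&\lambda=0,\\
    H_\infty(\lambda;F),&0<\lambda<\infty,\\
    0,&\lambda=\infty.
  \end{cases}
\]
\end{theorem}

\begin{proof}
\textbf{Reduction to moments.}
Let $Q_d=q_1(V)$ for the population $P_d$, and let $Q=q_1^\lambda(W)$. By
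\eqref{eq:one-cell} and \eqref{eq:three-values}, we must show that
$\E\,\eta(Q_d)\to\E\,\eta(Q)$. As $\eta$ is a uniform limit of polynomials on
$[0,1]$, it suffices to prove $\E Q_d^n\to\E Q^n$ for each fixed $n\ge1$.

Draw prototypes $V_i=(R_{i,d},U_{i,d})$, $1\le i\le3$, and queries
$X_k=(R'_{k,d},U'_{k,d})$, $1\le k\le n$, independently from $P_d$, and break ties
independently for each query. Given $V$, the $n$ labels are independent, so
\begin{equation}
  \E Q_d^n=\Pp(\text{all $n$ queries have label }1).
  \label{eq:moment}
\end{equation}

\smallskip\noindent\textbf{Gaussian limit.}
Put $\xi_{i,d}=(R_{i,d}-\rho_d)/\epsilon_d$. Represent the directions as
$U_{i,d}=g_i/\|g_i\|$ and $U'_{k,d}=g'_k/\|g'_k\|$, with independent standard
Gaussian vectors $g_i,g'_k$ in $\mathbb R^d$. Then
\[
  Z_{ki,d}:=\sqrt d\,\langle U'_{k,d},U_{i,d}\rangle
  =\frac{d}{\|g'_k\|\,\|g_i\|}\cdot
  \frac1{\sqrt d}\sum_{\ell=1}^d g'_{k\ell}\,g_{i\ell}.
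\]
The first factor tends to $1$ in probability by the law of large numbers. The
vectors $(g'_{k\ell}g_{i\ell})_{k,i}\in\mathbb R^{3n}$, $1\le\ell\le d$, are
independent copies of one centered vector with identity covariance. By the central
limit theorem, $(Z_{ki,d})\Rightarrow(Z_{ki})$, an array of $3n$ independent
standard Gaussians. Radii are independent of directions, so this holds jointly with
$(\xi_{i,d})_i\Rightarrow W$, where $W$ is independent of $(Z_{ki})$. Also
$t_d=\lambda_d/(1+\lambda_d)$ tends to the number $t$ in \eqref{eq:q-limit}. By
continuous mapping,
\begin{align*}
  M_d&:=\min_{k\le n,\ j=2,3}
  \bigl\{t_d(\xi_{1,d}-\xi_{j,d})-(1-t_d)(Z_{k1,d}-Z_{kj,d})\bigr\}\\
  \Rightarrow\quad M&:=\min_{k\le n,\ j=2,3}
  \bigl\{t(W_1-W_j)-(1-t)(Z_{k1}-Z_{kj})\bigr\}.
\end{align*}
Every term in the last minimum has a continuous law: it has an independent
nondegenerate Gaussian summand if $t<1$, and $F$ is continuous if $t=1$. Thus
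$\Pp(M=0)=0$. The $n$ rows of $(Z_{ki})$ are independent given $W$, so
\eqref{eq:q-limit} gives $\Pp(M>0)=\E Q^n$.

\smallskip\noindent\textbf{Return to distances.}
Let $\delta_d$ be the largest of the numbers $|R_{i,d}/\rho_d-1|$,
$|R'_{k,d}/\rho_d-1|$ and $|Z_{ki,d}|/\sqrt d$, and let
$e_d=4\delta_d\max_j|\xi_{1,d}-\xi_{j,d}|$. Both tend to $0$ in probability,
because $\tau_d\to0$ and the standardized radii and the $Z_{ki,d}$ are tight.

On the event $\delta_d\le1/2$, apply Lemma~\ref{lem:sign} to $X_k,V_1,V_j$ with
$\rho=\rho_d$ and $\delta=\delta_d$, and multiply \eqref{eq:sign} by
$\sqrt d/(1+\lambda_d)$. This shows that $\dist(X_k,V_1)-\dist(X_k,V_j)$ has the
sign of
\[
  \gamma_{kj}\,t_d(\xi_{1,d}-\xi_{j,d})-(1-t_d)(Z_{k1,d}-Z_{kj,d}),
  \qquad|\gamma_{kj}-1|\le4\delta_d,
\]
which is within $e_d$ of the $(k,j)$ term of $M_d$. So on this event all labels are
$1$ if $M_d>e_d$, and some label is not $1$ if $M_d<-e_d$. By \eqref{eq:moment},
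\[
  \Pp(M_d-e_d>0)-\Pp(\delta_d>\tfrac12)
  \le\E Q_d^n\le
  \Pp(M_d+e_d\ge0)+\Pp(\delta_d>\tfrac12).
\]
Since $M_d\pm e_d\Rightarrow M$ and $\Pp(M=0)=0$, both bounds tend to
$\Pp(M>0)=\E Q^n$.
\end{proof}

\section{Flat shells and curvature amplification}
\label{sec:special}

For $\kappa_d=0$ we have $\lambda_d=\sqrt d\,\tau_d$, and Theorem~\ref{thm:main} is
exactly the Euclidean trichotomy \cite[Theorem~1]{deng2026}.

For $\kappa_d>0$ we have $\lambda_d=\sqrt d\,\tau_dA(\kappa_d\rho_d)$, the
amplified parameter that Deng denotes by $\lambda_{d,\mathbb H}$. The hyperbolic
trichotomy \cite[Theorem~2]{deng2026} assumes the curvature-scale thinness condition
\[
  b_d=\kappa_d\epsilon_d\coth(\kappa_d\rho_d)=\tau_dA(\kappa_d\rho_d)
  \longrightarrow0.
\]
As $A\ge1$, this forces $\tau_d\to0$. Theorem~\ref{thm:main} therefore contains
that statement as well.

\paragraph{Remark.}
Our hypothesis is strictly weaker. For $d\ge4$, take $\kappa_d=d$ and
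$R_d=1+\xi/\sqrt d$ with $\xi$ uniform on $[-\sqrt3,\sqrt3]$. Then $b_d\to\infty$
and $\tau_d\to0$, and Theorem~\ref{thm:main} gives $H_3\to0$. The gain concerns
only $\lambda=\infty$, since $b_d=\lambda_d/\sqrt d$ tends to zero whenever
$\lambda_d$ is bounded.

\section{Discussion and limitations}

Two changes account for the shorter proof. First, we compare two distances directly
instead of approximating each one. The factor $p$ in Lemma~\ref{lem:sign}, which
carries the exponential growth of hyperbolic space, is positive and so never has to
be estimated. The remaining error is a factor close to $1$ on the radial term, and
the same bound serves for bounded and divergent $\lambda_d$. Second, taking moments
turns the random cell mass into a sequence of ordinary probabilities, for which
unconditional convergence is enough.

Three limitations remain.
\begin{enumerate}
  \item \textbf{Rates.} Lemma~\ref{lem:sign} is quantitative, but the moment
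  argument as given yields no error bound for the entropy at finite $d$.
  \item \textbf{Angular model.} Isotropy is used only to obtain
  $(Z_{ki,d})\Rightarrow(Z_{ki})$. The proof applies to any direction law with this
  property for every $n$, provided that radius and direction are independent. It
  makes no claim about other angular models.
  \item \textbf{Inversion.} We do not address the monotonicity of
  $H_\infty(\,\cdot\,;F)$, on which the curvature estimator of \cite{deng2026}
  relies.
\end{enumerate}

\begin{thebibliography}{9}

\bibitem{deng2026}
C. Deng.
\newblock Farthest-cell triplet entropy: high-dimensional shell limits and
hyperbolic curvature amplification.
\newblock arXiv:2609.02362, 2026.

\bibitem{billingsley1995}
P. Billingsley.
\newblock \emph{Probability and Measure}.
\newblock Wiley, New York, third edition, 1995.

\bibitem{robbins1944}
H. E. Robbins.
\newblock On the measure of a random set.
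\newblock \emph{Annals of Mathematical Statistics}, 15(1):70--74, 1944.

\bibitem{devroye2017}
L. Devroye, L. Gy\"orfi, G. Lugosi, and H. Walk.
\newblock On the measure of Voronoi cells.
\newblock \emph{Journal of Applied Probability}, 54(2):394--408, 2017.
\newblock arXiv:1512.04267.

\bibitem{hoeffding1952}
W. Hoeffding.
\newblock The large-sample power of tests based on permutations of observations.
\newblock \emph{Annals of Mathematical Statistics}, 23(2):169--192, 1952.

\bibitem{duembgen2011}
L. D\"umbgen and P. Zerial.
\newblock On low-dimensional projections of high-dimensional distributions.
\newblock arXiv:1107.0417, 2011.

\bibitem{ratcliffe2019}
J. G. Ratcliffe.
\newblock \emph{Foundations of Hyperbolic Manifolds}.
\newblock Springer, Cham, third edition, 2019.

\end{thebibliography}
\end{document}
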